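# When Is a One-Sided Critical Value Enough for a Partially Identified Function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence interval for a partially identified scalar can use a one-sided critical value once the identified interval is many standard errors wide. We find the corresponding rule for kernel-type confidence bands for a Lipschitz or monotone function. The standard error plays no role in it. What matters is the distance the function needs in order to pass from one bound to the other. With one covariate, a one-sided value suffices exactly when this distance is at least the mean length of an excursion of the estimation error. We determine the sharp threshold in every dimension, derive the worst-case coverage below it, and construct a band that is asymptotically exact along every sequence of distributions. With several covariates, the coverage loss just below the threshold is proportional to the optimal sphere packing density.

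**Keywords:** Confidence band, partial identification, shape restriction, Wills functional

**JEL Classification:** C12, C14

## 1 Introduction

Many curves that applied economists report are known only up to bounds. Examples include regression functions with interval outcomes (Manski and Tamer, 2002) and conditional treatment effects under weakened unconfoundedness (Masten and Poirier, 2018).

For a scalar parameter, Imbens and Manski (2004) showed that covering the parameter costs less than covering its identified interval. A number cannot be near both ends of a wide interval, so a one-sided critical value suffices. Stoye (2009) identified the conditions behind this argument, and Frandsen and Pond (2025) extended it to vectors. Imai and Okamoto (2026) extended it to functions, by maximizing a bootstrap quantile over all assignments of an endpoint to each evaluation point.

A function, however, can touch both bounds, which is why Firpo, Galvao and Parker (2023) did not use the refinement. On a continuum the saving disappears altogether. Consider the function that equals the lower bound at rational points and the upper bound elsewhere. If the bounds and the band are continuous, the band covers this function only when it covers the whole identified set. For the same reason, when the bootstrap paths are continuous, the critical value of Imai and Okamoto (2026) equals the one for covering the set.

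No researcher has such a function in mind. We therefore ask how regular the parameter must be for the Imbens–Manski saving to return, and how much of it returns. For smooth kernel-type estimators we reduce the question to an extremal problem for two sets kept at a given distance. We solve that problem in dimension one. In every higher dimension we find its exact threshold and its leading behavior near the threshold.

A related literature treats many moment inequalities (Chernozhukov, Lee and Rosen, 2013; Chernozhukov, Chetverikov and Kato, 2019) and shape-restricted bands under point identification (Dümbgen, 2003). To our knowledge, neither the worst-case coverage studied here nor the extremal problem has been determined before.

Several of our tools are classical. The probabilistic step follows Bickel and Rosenblatt (1973) and Piterbarg (1996), and uses the link between Gaussian suprema and the Wills functional (Vitale, 1996). Piterbarg (2004) studied maxima over a given grid on the same spatial scale, whereas we optimize over pairs of arbitrary sets. Integrating along the normals of an area-minimizing surface is Gromov's (1980) use of the comparison of Heintze and Karcher (1978). Sphere packing is also known to arise as the dilute limit of Gaussian pair energies (Cohn and Kumar, 2008).

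**Remark on scope.** We study bands with a single critical value, based on estimators with a shrinking bandwidth. Root-$n$ estimators, such as empirical distribution functions, are not covered. The results are extreme-value limits, and we make no claim about their finite-sample accuracy.

**Setup.** Let $\mathcal X=[0,1]^d$. A distribution $F\in\mathcal F_n$ determines bounds $\theta_l\le\theta_u$, with width $\Delta=\theta_u-\theta_l$ and midpoint $m=(\theta_l+\theta_u)/2$. The set $\Theta_n(F)$ consists of the functions $\theta$ with $\theta_l\le\theta\le\theta_u$ that obey a maintained restriction, which is one of the following.

- **(L)** $\theta-m$ is $L_n$-Lipschitz. In this case put $\lambda(x)=L_n$.
- **(M)** $d=1$ and $\theta$ is nondecreasing. In this case put $\lambda(x)=\theta_l'(x)+\theta_u'(x)$.

In a sensitivity analysis with symmetric bounds, (L) says that the confounding bias is Lipschitz. Restriction (M) involves no constant chosen by the researcher.

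Given estimators $\hat\theta_t$ and standard errors $\widehat{\rm SE}_t$ for $t\in\{l,u\}$, the worst-case coverage of a critical value $c$ is
$$
{\rm CP}_n(c;F)=\inf_{\theta\in\Theta_n(F)}P_F\Big(\hat\theta_l-c\,\widehat{\rm SE}_l\le\theta\le\hat\theta_u+c\,\widehat{\rm SE}_u\ \text{ on }\mathcal X\Big).
$$
Let $h=h_n\to0$ be the bandwidth. Let $q_n\sim\sqrt{2d\log(1/h)}$ be the largest root of $q^{d-1}e^{-q^2/2}=(2\pi)^{(d+1)/2}h^d$. Excursions of the studentized error above $q_n$ have diameter of order $\varepsilon_n=h/q_n$. The *crossing distance*, measured in this unit, is
$$
\ell_n(x)=\frac{\Delta(x)}{\lambda(x)\,\varepsilon_n}.
$$
Under (M), the function can jump up at once but must wait for the lower bound to catch up, and $\ell_n$ is half the round trip.

**Overview.** We show that
$$
{\rm CP}_n\Big(q_n+\frac z{q_n};F\Big)=\exp\{-e^{-z}\mathcal H_n(F)\}+o(1),\qquad \mathcal H_n(F)=\int_{\mathcal X}H_d(\ell_n(x))\,dx. \tag{1}
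$$
Here $H_d$ is a universal function that counts the effective number of sides of the band. It equals $2$ at zero and reaches exactly $1$ at a finite point $\ell_d^*$.

**Paper Organization.** Section 2.1 describes $H_d$, Section 2.2 gives conditions for (1), and Section 2.3 constructs the critical value. Section 3 contains the proofs.

## 2 Worst-Case Coverage and Exact Critical Value

### 2.1 Effective Number of Sides

For $A\subset\mathbb R^d$, let $f_A(y)=\exp\{-{\rm dist}(y,A)^2/2\}$, with $f_\emptyset=0$. A pair $(A,B)$ is *periodic* if both sets are invariant under a common dilate of $\mathbb Z^d$. It is *$\ell$-separated* if $|a-b|\ge\ell$ for all $a\in A$ and $b\in B$. Writing $\langle\cdot\rangle$ for the mean of a periodic function, define
$$
H_d(\ell)=\sup\big\{\langle f_A+f_B\rangle:(A,B)\text{ periodic and }\ell\text{-separated}\big\}.
$$
The sets $A$ and $B$ represent the places where $\theta$ touches its lower and upper bound.

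**Theorem 1.** For $\ell>0$,
$$
H_1(\ell)=1+\sup_{p\ge\ell}\frac{2\int_0^pe^{-s^2/2}ds-\ell}{2p-\ell}.
$$
In particular, $H_1(\ell)=1$ if and only if $\ell\ge\ell_1^*:=\sqrt{2\pi}$.

For example, $H_1(1)\approx1.71$ and $H_1(2)\approx1.20$. By Rice's formula, $\sqrt{2\pi}\,\varepsilon_n$ is asymptotically the mean length of an excursion above $q_n$.

For $d\ge2$, let $\xi\geq0$ satisfy $P(\xi>r)=e^{-r^2/2}$, and put
$$
\gamma_d(\ell)=E\,\xi^d-E(\ell-\xi)_+^d .
$$
This function decreases strictly from $E\xi^d$ to $-\infty$. Let $\ell^*_d$ be its zero. Let $\delta_d$ be the largest density of a packing of $\mathbb R^d$ by equal balls.

**Theorem 2.** Let $d\ge2$.

(i) $H_d(\ell)=1$ if and only if $\ell\ge\ell_d^*$. Moreover, $\ell_d^*>\sqrt{2\pi}$.

(ii) As $\ell\uparrow\ell_d^*$,
$$
H_d(\ell)-1\sim\delta_d\,\frac{\gamma_d(\ell)}{\{2\log(1/\gamma_d(\ell))\}^{d/2}}.
$$

Numerically, $\ell_1^*\approx2.5066$, $\ell_2^*\approx2.5105$ and $\ell_3^*\approx2.5626$. Just below the threshold, an asymptotically least favorable function rests on one bound and reaches the other in isolated spikes, placed at the centers of a nearly optimal sphere packing. By (ii), a formula for $H_d$ like that of Theorem 1 would determine $\delta_d$.

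### 2.2 Coverage Approximation

Throughout, $M\ge1$ is a fixed constant, and $o(1)$ and $o_P(1)$ are uniform over $F\in\mathcal F_n$. The first assumption allows the width to vanish, or to shrink at any rate.

**Assumption 1.**

(i) The bounds extend to $C^2$ functions $\theta_l\le\theta_u$ on $\mathbb R^d$ whose Hessians have operator norm at most $M$.

(ii) Both bounds belong to $\Theta_n(F)$, and $\lambda\ge1/M$ on $\mathcal X$.

Define $Z_l=(\hat\theta_l-\theta_l)/\widehat{\rm SE}_l$ and $Z_u=(\theta_u-\hat\theta_u)/\widehat{\rm SE}_u$. Part (iii) of the next assumption is a Gaussian approximation of the type in Lemma 1 of Imai and Okamoto (2026). Part (ii) adds the stationary structure of studentized kernel estimators.

**Assumption 2.**

(i) The functions $\hat\theta_t$ and $\widehat{\rm SE}_t>0$ are continuous, and $\sup_{t,x}\{|\hat\theta_t-\theta_t|+\widehat{\rm SE}_t\}=o_P(\varepsilon_n)$.

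(ii) $G_l$ and $G_u$ are jointly Gaussian fields on $\mathbb R^d$, whose joint law may depend on $(n,F)$. Each has the law of a fixed centered stationary field $G$ with $C^1$ paths and covariance $r(y)=1-|y|^2/2+o(|y|^2)$. Also, ${\rm Cov}\{G_t(y),G_{t'}(y')\}=0$ whenever $|y-y'|\ge M$, and ${\rm Cov}\{G_l(y),G_u(y')\}\le1-1/M$ for all $y,y'$.

(iii) Uniformly over $A,B\subset\mathcal X$ and over $c=q_n+z/q_n$ with $z$ in any bounded set,
$$
P_F\Big(\sup_AZ_l\le c,\ \sup_BZ_u\le c\Big)=P\Big(\sup_{A/h}G_l\le c,\ \sup_{B/h}G_u\le c\Big)+o(1).
$$

Part (iii) holds whenever there is a coupling with $\sup_{t,x}|Z_t(x)-G_t(x/h)|=o_P(1/q_n)$. This follows by applying Lemma 4 below to the Gaussian fields.

For an example, suppose the bounds are observed in white noises of level $n^{-1/2}$ with a fixed correlation greater than $-1$. Use a smooth, radial, compactly supported density $K$ as kernel, scaled so that $\int(\partial_1K)^2=\int K^2$. The standard error has order $(nh^d)^{-1/2}$ and the bias is $O(h^2)$. So Assumption 2 holds if $nh^{d+2}/\log^2n\to\infty$ and $nh^{d+4}\log n\to0$.

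**Theorem 3.** Under Assumptions 1 and 2, (1) holds uniformly over $F\in\mathcal F_n$ and over $z$ in bounded sets.

Let $z_\alpha=-\log\log\{1/(1-\alpha)\}$. The one-sided critical value $q_n+z_\alpha/q_n$ has worst-case coverage $(1-\alpha)^{\mathcal H_n(F)}+o(1)$. Since $H_d$ is continuous and nonincreasing (Lemma 1), this value is asymptotically valid along a sequence $F_n$ if and only if
$$
{\rm vol}\{x\in\mathcal X:\ell_n(x)<\ell_d^*-\eta\}\to0\quad\text{for every }\eta>0.
$$

For fixed bounds with $\Delta>0$ and a fixed restriction, the whole Imbens–Manski saving is therefore available. But a width of many standard errors is not enough. In the example, take $d=1$, $h=n^{-1/4}$, $L_n=1$ and $\Delta=n^{-1/3}$. The ratio of width to standard error diverges, yet $\ell_n\to0$, and a nominal 95% band with the one-sided value has limiting worst-case coverage 90.25%.

### 2.3 Implementation of Critical Value

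Under (L), set $\hat\lambda=L_n$. Under (M), let $\hat\lambda(x)$ be the difference quotient of $\hat\theta_l+\hat\theta_u$ with step $h$, taken forward for $x\le1/2$ and backward otherwise. Put $\hat\ell_n=(\hat\theta_u-\hat\theta_l)_+/(\hat\lambda\varepsilon_n)$, with $\hat\ell_n=0$ where $\hat\lambda\le0$. Define
$$
\hat c_n=q_n+\frac1{q_n}\Big\{z_\alpha+\log\int_{\mathcal X}H_d(\hat\ell_n(x))\,dx\Big\}. \tag{2}
$$

**Theorem 4.** Under Assumptions 1 and 2,
$$
\sup_{F\in\mathcal F_n}\big|{\rm CP}_n(\hat c_n;F)-(1-\alpha)\big|\to0 .
$$
Lowering $\hat c_n$ by $\eta/q_n$, for any $\eta>0$, lowers the limit to $(1-\alpha)^{e^\eta}$. If $H_d$ in (2) is replaced by
$$
\bar H_d(\ell)=\min\big\{2,\ \max(1,\ell_d^*/\ell)^d\big\},
$$
the worst-case coverage is at least $1-\alpha-o(1)$.

The exact value is explicit for $d=1$, and the version with $\bar H_d$ is explicit for every $d$. The estimated bounds need not be ordered, and the width need not be estimated superefficiently. The transition from two sides to one occurs at widths that can be estimated with small relative error.

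## 3 Proofs

We write $A_r$ for the closed $r$-neighborhood of $A$, $D(x,r)$ for an open ball, $\omega_d$ for the volume of the unit ball, and $|E|$ for the volume of a set. Up to scaling, $W(A)=\int_{\mathbb R^d}f_A$ is the Wills functional. It is translation invariant, and $W([0,T]^d)=(T+\sqrt{2\pi})^d$.

### 3.1 Proofs for Section 2.1

We begin with three lemmas.

**Lemma 1.**

(i) $H_d$ is continuous and nonincreasing, $1\le H_d\le2=H_d(0)$, and $\ell^dH_d(\ell)$ is nondecreasing.

(ii) The supremum defining $H_d(\ell)$ may be restricted to locally finite sets at distance strictly greater than $\ell$.

(iii) If $A,B\subset[0,T]^d$ are $\ell$-separated and $T\ge1$, then $W(A)+W(B)\le T^dH_d(\ell)+CT^{d-1}$, where $C$ depends only on $d$.

*Proof.* Monotonicity, the bounds and the value at zero are immediate. Replacing $A$ by a fine periodic net inside it changes $f_A$ uniformly little, so locally finite sets suffice.

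For locally finite $A$ and $s\ge1$, we have $\langle1_{A_{sr}}\rangle\le s^d\langle1_{A_r}\rangle$, because each Voronoi cell is star-shaped about its center (cf. Kneser, 1951). Since $f_A=E\,1_{A_\xi}$, it follows that
$$
\langle f_{A/s}\rangle=E\langle1_{A_{s\xi}}\rangle\le s^d\langle f_A\rangle .
$$
Hence $H_d(\ell/s)\le s^dH_d(\ell)$, which also gives continuity on $(0,\infty)$. Alternating parallel hyperplanes at spacing $\ell$ give $H_d(\ell)\ge2e^{-\ell^2/2}$, and so continuity at zero. This proves (i), and (ii) follows from right-continuity.

For (iii), extend $A$ and $B$ periodically by reflection in the faces of the cube. The extensions are $\ell$-separated, since folding $\mathbb R^d$ onto the cube is 1-Lipschitz. So the integral of $f_A+f_B$ over the cube is at most $T^dH_d(\ell)$. The integral over its complement is at most $2\{(T+\sqrt{2\pi})^d-T^d\}$. ∎

**Lemma 2.** Let $d\ge2$. Let $(A,B)$ be a periodic pair of nonempty locally finite sets at distance greater than $2R>0$, and let $\mathbb T$ be the torus of a period greater than $10R$. There is a periodic 1-Lipschitz function $\sigma$ with $\sigma\le-R$ on $A$ and $\sigma\ge R$ on $B$, which has the following structure.

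Up to a null set, $\mathbb T$ is partitioned into *rays* $\{p+y\nu_p:y\in I_p\}$. Here $p$ ranges over a hypersurface with unit normal $\nu_p$ and area measure $dp$, each $I_p$ is an interval containing $0$, and $\sigma(p+y\nu_p)=y$. For bounded measurable $g$,
$$
\int_{\mathbb T}g=\int\!\!\int_{I_p}g(p+y\nu_p)J_p(y)\,dy\,dp . \tag{3}
$$
Each ray is of one of three types.

- *Free:* $J_p\ge0$ is nonincreasing in $|y|$ on each side of $0$.
- *Anchored at $a\in A$:* $p=a+R\nu_p$, $\min I_p=-R$ and $J_p(y)=(1+y/R)^{d-1}$.
- *Anchored at $b\in B$:* $p=b-R\nu_p$, $\max I_p=R$ and $J_p(y)=(1-y/R)^{d-1}$.

*Proof.* By compactness and lower semicontinuity, there is a set $\Omega$ of least perimeter subject to $A_R\subset\Omega\subset\mathbb T\setminus B_R$.

Let $D=D(a,R)$, and let $E$ have finite perimeter. The divergence theorem for the field $(x-a)/R$ gives ${\rm Per}(E\cap D)\ge(d/R)|E\cap D|$, while ${\rm Per}(D)=(d/R)|D|$. By submodularity of the perimeter,
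$$
{\rm Per}(E\cup D)\le{\rm Per}(E)+(d/R)|D\setminus E|.
$$
Add the balls of $A_R$ to $E$ one at a time, and then add the balls of $B_R$ to the complement. The result is a competitor for $\Omega$, so
$$
{\rm Per}(\Omega)\le{\rm Per}(E)+(d/R)|E\triangle\Omega|\quad\text{for every }E .
$$

We use the following standard facts about sets that satisfy such an inequality (Maggi, 2012, Chapters 21 and 26–28).

- After a null modification, $\Omega$ is open, and its boundary $\Sigma$ has zero volume and is the support of the perimeter measure.
- Blow-ups exist at every point of $\Sigma$ and are perimeter-minimizing cones.
- If a blow-up at $p$ is a half-space, then $p$ is *regular*, meaning that $\Sigma$ is a $C^1$ hypersurface near $p$.
- If $\Omega$ also minimizes perimeter near a regular point, then $\Sigma$ is smooth there with zero mean curvature.

We also use that a nonempty minimizing cone contained in a half-space through its vertex is that half-space (Giusti, 1984, Theorem 15.5).

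Let $\sigma$ be the signed distance to $\Sigma$, negative in $\Omega$. It is 1-Lipschitz and satisfies the stated inequalities on $A$ and $B$. If $p$ is a nearest point of $\Sigma$ to some $x\notin\Sigma$, then a ball inside or outside $\Omega$ touches $\Sigma$ at $p$. Hence $p$ is regular and $x=p+\sigma(x)\nu_p$, where $\nu_p$ is the outer normal. The nearest point is unique for almost every $x$. So the intervals $I_p=\{y:\sigma(p+y\nu_p)=y\}$ give the required partition.

Near a regular $p\notin A_R\cup B_R$, the surface is smooth, with principal curvatures $\kappa_i$ that sum to zero. The normal map has Jacobian $J_p(y)=\prod_i(1+\kappa_iy)$. Each factor is nonnegative on $I_p$, because a ball of radius $|y|$ touches $\Sigma$ at $p$. Thus $\log J_p$ is concave with zero derivative at $0$, and the ray is free.

If $p\in\Sigma\cap A_R$, then $|p-a|=R$ for some $a\in A$, and $p$ is a nearest point to $a$. So $p=a+R\nu_p$ and $[-R,0]\subset I_p$. On these rays the normal map is the polar coordinate map about $a$, which gives the stated Jacobian.

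If $\Sigma$ meets $\partial D(a,R)$ at a second point $p'$, then $a-s\nu_p$ is strictly closer to $p'$ than to $p$ for every $s>0$. Hence $\min I_p=-R$, except on finitely many rays, which we discard. The case $p\in B_R$ is symmetric. The area formula, applied to each type, gives (3). ∎

For $\ell=2R$, define the even function
$$
\phi(y)=e^{-(R+y)_+^2/2}+e^{-(R-y)_+^2/2}-1
$$
and the integrals
$$
\Psi(s)=\int_0^s\phi(y)\,dy,\qquad \Gamma(r)=\int_0^r\phi(s-R)\,s^{d-1}ds .
$$
In Lemma 2, ${\rm dist}(\cdot,A)\ge(R+\sigma)_+$ and ${\rm dist}(\cdot,B)\ge(R-\sigma)_+$. Therefore
$$
f_A+f_B-1\le\phi(\sigma). \tag{4}
$$
An anchored ray of length $r\ge R$ contributes $R^{1-d}\Gamma(r)$ to the inner integral in (3) for $g=\phi(\sigma)$.

**Lemma 3.** Let $d\ge2$ and $\ell=2R\ge\sqrt{2\pi}$.

(i) $\phi(0)<0$, $\Psi<0$ on $(0,\infty)$, and $\Psi(\infty)=\sqrt{\pi/2}-R$.

(ii) $\Gamma(R)<0$. On $[R,\infty)$, the function $\Gamma$ first decreases and then increases, with limit $\gamma_d(\ell)/d$.

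(iii) $\gamma_d(\sqrt{2\pi})>0$.

*Proof.* We have $\phi(0)=2e^{-R^2/2}-1<0$, since $\pi/4>\log2$. Also $\phi>0$ on $[R,\infty)$. On $[0,R]$,
$$
\phi(y)+1=2e^{-(R^2+y^2)/2}\cosh(Ry).
$$
The logarithmic derivative $R\tanh(Ry)-y$ is concave and vanishes at $0$. So it changes sign at most once, from positive to negative. Consequently $\phi$ has a single positive zero $y_0$, and is negative before it and positive after it. Direct integration gives $\Psi(\infty)=\sqrt{\pi/2}-R\le0$, which proves (i).

Integration by parts gives $\Gamma(R)=(d-1)\int_0^R\Psi(y)(R-y)^{d-2}dy<0$. The shape of $\Gamma$ follows from the signs of $\phi$. Its limit follows from the identity $\phi(s-R)=P(\xi>s)-P(\ell-\xi>s)$ for $s\ge0$. This proves (ii).

Finally, $\gamma_d(\ell)/d=\int_0^\infty\phi j$, where $j(y)=(R+y)^{d-1}+(R-y)_+^{d-1}$ is nondecreasing and unbounded. When $R=\sqrt{\pi/2}$ we have $\Psi(\infty)=0$, so this integral equals $\int_0^\infty\phi\,\{j-j(y_0)\}>0$. ∎

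**Proof of Theorem 1.** A pair with an empty member has mean at most $1$, and the stated supremum is nonnegative. So consider nonempty locally finite sets $A$ and $B$. Their points form alternating runs. Replace each run by its convex hull, and lengthen these intervals periodically until every gap equals $\ell$. This can only increase $f_A+f_B$.

Write the lengths of the intervals in one period as $2(p_i-\ell)$, with $p_i\ge\ell$. The period is then $\sum_i(2p_i-\ell)$. The $i$th interval contributes its length to the integral of its own function. It lies in a gap of length $2p_i$ in the other set, over which the other function integrates to $2\int_0^{p_i}e^{-s^2/2}ds$. Hence
$$
\langle f_A+f_B\rangle-1=\frac{\sum_i\big(2\int_0^{p_i}e^{-s^2/2}ds-\ell\big)}{\sum_i(2p_i-\ell)} .
$$
This is at most the stated supremum, and taking all $p_i$ equal shows that the bound is sharp. The supremum is positive exactly when $\ell<\sqrt{2\pi}$. ∎

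**Proof of Theorem 2(i).** Lemma 3(iii) gives $\ell_d^*>\sqrt{2\pi}$.

Let $\ell\ge\ell_d^*$. By Lemma 1(ii), it suffices to consider pairs as in Lemma 2. On each half of a free ray, $J_p1_{I_p}$ is a nonnegative mixture of indicators of intervals that start at $0$. So the ray contributes at most zero to $\int\phi(\sigma)$, by Lemma 3(i). An anchored ray contributes at most zero by Lemma 3(ii), because $\gamma_d(\ell)\le0$. Now (3) and (4) give $H_d(\ell)=1$.

Let $\sqrt{2\pi}\le\ell<\ell_d^*$, and choose $r>\ell$ with $\Gamma(r)>0$. Let $A$ be the centers of a periodic packing by balls of radius $r$, and let $B=\{y:{\rm dist}(y,A)\ge\ell\}$. On $D(a,r)$ we have $f_A+f_B-1=\phi(|y-a|-R)$, and outside these balls $f_B=1$. Periodic packings approach density $\delta_d$, so
$$
H_d(\ell)-1\ge\delta_d\,d\,\Gamma(r)/r^d>0 . \tag{5}
$$
Monotonicity covers all smaller $\ell$. ∎

**Proof of Theorem 2(ii).** Write $\gamma=\gamma_d(\ell)$ and $\rho=\sqrt{2\log(1/\gamma)}$. Fix $\eta\in(0,1/4)$, and put $r_j=(1-j\eta)\rho$ for $j=1,2,3$. All statements below hold for $\gamma$ small enough, depending only on $d$ and $\eta$. For $r\ge\ell$,
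$$
\Gamma(r)=\frac\gamma d-\int_r^\infty e^{-s^2/2}s^{d-1}ds . \tag{6}
$$
At $r=(1+\eta)\rho$ the last integral is $o(\gamma)$. So (5) gives the required lower bound on letting $\eta\downarrow0$.

For the upper bound, take a pair as in Lemma 2, with period greater than $10\rho$. Call a ray *long* if it is anchored and has length at least $r_1$. Call every other ray *short*. Let $\mathcal C$ be the set of anchors of long rays, and let $S$ be the set of points on short rays with $|\sigma|\le\rho$.

**Step 1: short rays are costly.** By Lemma 3 and $\ell_d^*>\sqrt{2\pi}$, there is $c_0>0$ such that $\Psi(s)\le-c_0\min(s,1)$ and $\Gamma(R)\le-c_0$ for all $\ell$ near $\ell_d^*$. In particular $\Psi(s)\le-\gamma^{1-\eta}\min(s,\rho)$. By the mixture representation, a free ray therefore satisfies
$$
\int_{I_p}\phi J_p\le-\gamma^{1-\eta}\int_{I_p\cap[-\rho,\rho]}J_p .
$$
The same holds for a short anchored ray of length $r$. Indeed, Lemma 3(ii) and (6) give
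$$
\Gamma(r)\le\max\{\Gamma(R),\Gamma(r_1)\}\le\max\{-c_0,\ \gamma/d-\gamma^{(1-\eta)^2}\}\le-\gamma^{1-\eta}\rho^d .
$$
A long ray has $\Gamma(r)\le\gamma/d=\gamma r_1^{-d}\int_0^{r_1}s^{d-1}ds$. Integrating over all rays,
$$
\int_{\mathbb T}\phi(\sigma)\le\gamma r_1^{-d}|\mathcal C_{r_1}|-\gamma^{1-\eta}|S| . \tag{7}
$$

**Step 2: only clean anchors matter.** Call $a\in\mathcal C$ *clean* if $|S\cap D(a,\rho)|\le\rho^{-4d}$, and let $\mathcal C'$ be the set of clean anchors. Take a maximal $2\rho$-separated subset of $\mathcal C\setminus\mathcal C'$ in $\mathbb T$, with $N$ points. Then $|S|\ge N\rho^{-4d}$, and $|(\mathcal C\setminus\mathcal C')_{r_1}|\le N\omega_d(3\rho)^d$. Since $\gamma^{-\eta}\rho^{-4d}\to\infty$, (7) gives
$$
\int_{\mathbb T}\phi(\sigma)\le\gamma r_1^{-d}|\mathcal C'_{r_1}| . \tag{8}
$$

**Step 3: the anchor map is Lipschitz.** We work in $\mathbb R^d$. Let $V$ be the set of points $x$ that lie on a long ray anchored in $A$, within distance $r_2$ of its anchor $\pi(x)$. We use the computation of Federer (1959, Theorem 4.8).

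Let $x,x'\in V$ have anchors $a,a'$, and let $e$ be the direction of the ray of $x$. Then
$$
r_1-R=\sigma(a+r_1e)\le|a+r_1e-a'|-R,
$$
so $2r_1\,e\cdot(a'-a)\le|a'-a|^2$. Hence
$$
(x-a)\cdot(a'-a)\le\frac{r_2}{2r_1}|a'-a|^2 .
$$
Adding the same inequality with the roles exchanged gives $|a-a'|\le|x-x'|/\eta$.

Thus $\pi$ is well defined, and by Kirszbraun's theorem it extends to a $(1/\eta)$-Lipschitz map on $\mathbb R^d$. Its derivative vanishes almost everywhere on $V$, where it takes countably many values. If $D$ is a ball of radius $2$ with $|D\setminus V|\le\rho^{-4d}$, Morrey's inequality with exponent $2d$ gives
$$
{\rm osc}_D\,\pi\le C\|\nabla\pi\|_{L^{2d}(D)}\le C'\eta^{-1}\rho^{-2}. \tag{9}
$$

**Step 4: clean anchors form well separated clusters.** Let $a$ be clean. By symmetry we may assume $a\in A$. We claim that
$$
\sigma(x)\ge|x-a|-R-2\quad\text{on }\ U=\{x:2R+5\le|x-a|\le r_2-2\}. \tag{10}
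$$
Choose $x_0\in U$ on a long ray of $a$. Then $\pi(x_0)=a$, and (10) holds at $x_0$. Since $d\ge2$, any point of $U$ is reached from $x_0$ by a chain $x_0,\dots,x_k$ in $U$, with steps of length at most $1$ and $k=O(\rho)$.

Suppose that (10) holds at $x_0,\dots,x_i$. For $j\le i$, we have $R<\sigma\le r_2-R$ on $D(x_j,2)$. Rays anchored in $B$ have $\sigma\le R$, so almost every point of this ball lies in $V$ or in $S$. Because $a$ is clean, (9) applies to each of these balls. Summing along the chain gives $|\pi-a|=O(\eta^{-1}\rho^{-1})\le1$ on $D(x_i,2)$.

Since $|D(x_i,2)\setminus V|\le\rho^{-4d}$, some $x\in V$ lies within $1/2$ of $x_{i+1}$. Therefore
$$
\sigma(x_{i+1})\ge\sigma(x)-\tfrac12=|x-\pi(x)|-R-\tfrac12\ge|x_{i+1}-a|-R-2 .
$$
This proves (10) by induction.

Every anchor $a'$ has $\sigma(a')\le R$. Apply (10) at the point at distance $r_2-2$ from $a$ in the direction of $a'$. Since $\sigma$ is 1-Lipschitz,
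$$
\big||a'-a|-(r_2-2)\big|\ge r_2-2R-4 .
$$
So either $|a'-a|\le2R+2$, or $|a'-a|\ge2r_2-2R-6\ge2r_3$.

**Step 5: counting.** Take a maximal $2r_3$-separated subset of $\mathcal C'$ in $\mathbb T$, with $N'$ points. It defines a periodic packing, so $N'\omega_dr_3^d\le\delta_d|\mathbb T|$. By Step 4, every clean anchor is within $2R+2$ of one of these points. Hence $|\mathcal C'_{r_1}|\le N'\omega_d\rho^d$. By (4) and (8),
$$
\langle f_A+f_B\rangle-1\le\frac{\delta_d\,\gamma}{\rho^d(1-\eta)^d(1-3\eta)^d}.
$$
Take the supremum over pairs, let $\gamma\downarrow0$, and then let $\eta\downarrow0$. ∎

### 3.2 Proofs for Section 2.2

Write $q=q_n$, $\varepsilon=\varepsilon_n$ and $c=q+z/q$, with $z$ in a bounded set. Fix $T\ge1$, and tile $\mathbb R^d$ by closed cubes $Q$ of side $T\varepsilon$. Sums run over the cubes that meet $\mathcal X$, and $A^Q=(A\cap Q)/\varepsilon$. Constants $C$ do not depend on $T$, but the $o(1)$ terms may.

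**Lemma 4.** Under Assumption 2, uniformly over $A,B\subset\mathcal X$,
$$
\Big|P_F\Big(\sup_AZ_l\le c,\ \sup_BZ_u\le c\Big)-\exp\Big\{-e^{-z}\varepsilon^d\sum_Q\big[W(A^Q)+W(B^Q)\big]\Big\}\Big|\le\frac CT+o(1).
$$

*Proof.* By Assumption 2(iii), it suffices to treat the Gaussian fields. Let $\bar\Phi$ be the standard normal tail. The definition of $q$ gives $(2\pi)^{-d/2}\bar\Phi(c)\sim e^{-z}\varepsilon^d$.

*One cube.* The field $Y=G-rG(0)$ is independent of $G(0)$. For nonempty $E\subset[0,T]^d$,
$$
P\Big(\sup_{y\in E}G(y/q)>c\Big)=\mathbb E\,\bar\Phi\Big(c-\frac1q\sup_E\chi_n\Big),\qquad \chi_n(y)=\frac{qY(y/q)-qc\{1-r(y/q)\}}{r(y/q)} .
$$
Almost surely, $\chi_n(y)\to\zeta\cdot y-|y|^2/2$ uniformly on $[0,T]^d$, where $\zeta=\nabla G(0)$ is standard normal. Also, $|\chi_n|$ is bounded by a multiple of $1+\sup_{|y|\le1}|\nabla Y(y)|$, which has all exponential moments by Fernique's theorem.

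The ratio $\bar\Phi(c-w/q)/\bar\Phi(c)$ tends to $e^w$ locally uniformly and is at most $e^{2|w|}$. By dominated convergence, the probability divided by $\bar\Phi(c)$ converges, uniformly in $E$, to
$$
\mathbb E\exp\sup_{y\in E}\big(\zeta\cdot y-|y|^2/2\big)=(2\pi)^{-d/2}W(E).
$$
The last identity follows by completing the square.

Let $\mathcal E_{l,Q}$ be the event that $G_l(\cdot/h)$ exceeds $c$ on $A\cap Q$, and define $\mathcal E_{u,Q}$ likewise with $B$. We have shown that
$$
P(\mathcal E_{l,Q})=e^{-z}\varepsilon^d\{W(A^Q)+o(1)\},\qquad P(\mathcal E_{u,Q})=e^{-z}\varepsilon^d\{W(B^Q)+o(1)\}. \tag{11}
$$

*One block.* Group the cubes into cubical blocks of $\lceil q\rceil^d$ cubes, separated by corridors that are $\lceil Mq/T\rceil$ cubes wide. The corridors contain a fraction at most $C/T+o(1)$ of the cubes. By (11), the probabilities of their events sum to at most $C/T+o(1)$.

Let $N$ count the events $\mathcal E_{t,Q}$ that occur in a given block. Let $\bar N\ge N$ be the count when $A\cap Q$ and $B\cap Q$ are both replaced by $Q$. Then
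$$
0\le \mathbb EN-P(N\ge1)=\mathbb E(N-1)_+\le \mathbb E\bar N-P(\bar N\ge1). \tag{12}
$$
By (11), $\mathbb E\bar N\sim2e^{-z}h^d(T+\sqrt{2\pi})^d$.

The Pickands–Piterbarg theorem (Piterbarg, 1996, Theorem 7.1) states that, for a fixed box $I$,
$$
P\Big(\sup_IG>c\Big)\sim(2\pi)^{-d/2}|I|\,c^d\,\bar\Phi(c).
$$
Besides the expansion of $r$ at zero, it requires $r(y)<1$ for $y\ne0$. This holds because $r(y)=1$ would make $r$ periodic, whereas $r$ has compact support. After division by $h$, the side of a block tends to $T$. So each field exceeds $c$ on the block with probability $e^{-z}h^dT^d\{1+o(1)\}$.

If both fields exceed $c$, then $G_l(y)+G_u(y')>2c$ for some $y,y'$ in the rescaled block. This sum has variance at most $4-2/M$ and a bounded expected supremum. By the Borell–TIS inequality, the event has probability at most $\exp\{-c^2(1+o(1))/(2-1/M)\}=o(h^d)$.

Thus $P(\bar N\ge1)\sim2e^{-z}h^dT^d$, and the right side of (12) is eventually at most $Ch^dT^{d-1}$.

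*All blocks.* At most $(Th)^{-d}\{1+o(1)\}$ blocks meet $\mathcal X$, and their counts $N_j$ are independent. The probabilities $P(N_j\ge1)$ tend to zero uniformly and have a bounded sum. Hence
$$
P(\text{all }N_j=0)=\exp\Big\{-\sum_jP(N_j\ge1)\Big\}+o(1).
$$
Replacing $P(N_j\ge1)$ by $\mathbb EN_j$ and restoring the corridors costs at most $C/T+o(1)$. Now apply (11). ∎

**Proof of Theorem 3.** Since $\Delta\ge0$ on $\mathbb R^d$ and its Hessian has norm at most $2M$, Taylor's formula gives $|\nabla\Delta|^2\le4M\Delta$. So $\sqrt{\Delta/\varepsilon}$ varies by $O(\sqrt\varepsilon)$ on each cube, while $\lambda$ varies by a factor $1+O(\varepsilon)$.

Consequently, there are numbers $\ell_Q\in[0,\ell_d^*+1]$ such that $\min(\ell_n,\ell_d^*+1)=\ell_Q+o(1)$ on $Q\cap\mathcal X$, uniformly in $Q$. As $H_d$ is continuous, and constant beyond $\ell_d^*$,
$$
(T\varepsilon)^d\sum_QH_d(\ell_Q)=\mathcal H_n(F)+o(1). \tag{13}
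$$

**Lower bound on coverage.** Choose a deterministic $\tau_n=o(\varepsilon)$ such that $\sup\widehat{\rm SE}_t\le\tau_n$ with probability $1-o(1)$. Lemma 4 with $A=B=\mathcal X$, and with $z$ and then $T$ large, shows that $\sup Z_t\le c+1$ with probability $1-o(1)$.

Given $\theta\in\Theta_n(F)$, put
$$
A=\{\theta-\theta_l\le\tau_n\},\qquad B=\{\theta_u-\theta\le\tau_n\}.
$$
The lower edge of the band exceeds $\theta$ exactly where $Z_l>c+(\theta-\theta_l)/\widehat{\rm SE}_l$, and similarly for the upper edge. So, outside an event of probability $o(1)$, the band covers $\theta$ whenever $\sup_AZ_l\le c$ and $\sup_BZ_u\le c$.

Let $a\in A\cap Q$ and $b\in B\cap Q$. Then
$$
(\theta-m)(b)-(\theta-m)(a)\ge\tfrac12\{\Delta(a)+\Delta(b)\}-2\tau_n .
$$
Under (L), the left side is at most $L_n|a-b|$. So $A^Q$ and $B^Q$ are $\ell'$-separated, where $\ell'=(\ell_Q-o(1))_+$.

Under (M), if $a\ge b$, the left side is at most $m(a)-m(b)=\frac12\int_b^a\lambda$. So $(a-b)/\varepsilon\notin[0,2\ell')$, with $\ell'$ of the same form. Thus $A^Q$ and the translate $B^Q+\ell'$ are $\ell'$-separated, and they lie in an interval of length $T+\ell'$.

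In both cases, Lemma 1(iii) gives
$$
W(A^Q)+W(B^Q)\le T^d\{H_d(\ell_Q)+C/T+o(1)\},
$$
uniformly in $\theta$. By Lemma 4 and (13),
$$
{\rm CP}_n(c;F)\ge\exp\{-e^{-z}\mathcal H_n(F)\}-C/T-o(1).
$$

**Upper bound on coverage.** Fix $\eta\in(0,1/2)$. For each of the finitely many $s\in\{\eta,2\eta,\dots\}$ with $s\le\ell_d^*+1$, use Lemma 1(ii) to choose a locally finite periodic pair $(A^{(s)},B^{(s)})$ at distance greater than $s$, with mean at least $H_d(s)-\eta$. Under (M), translate $B^{(s)}$ by $-s$. This preserves the mean, and afterwards $a-b\notin[0,2s]$ for all points $a\in A^{(s)}$, $b\in B^{(s)}$.

Let $T$ be large. For each $Q\subset\mathcal X$, let $Q^\circ$ be the concentric cube of side $(T-2\sqrt T)\varepsilon$. We define sets $A$ and $B$ inside these inner cubes.

- If $\ell_Q\le\ell_d^*$, choose $s=s_Q\in[\ell_Q+\eta,\ell_Q+2\eta)$, and put $A\cap Q=\varepsilon A^{(s)}\cap Q^\circ$ and $B\cap Q=\varepsilon B^{(s)}\cap Q^\circ$.
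- Otherwise, put $A\cap Q=Q^\circ$ and $B\cap Q=\emptyset$.

At depth $\sqrt T$ or more inside $Q^\circ/\varepsilon$, truncating a set lowers its function $f$ by at most $e^{-T/2}$. Averages of a periodic function over large cubes converge to its mean. So for $T$ large enough, depending only on $\eta$,
$$
W(A^Q)+W(B^Q)\ge T^d\{H_d(\ell_Q+2\eta)-2\eta\}\quad\text{for all }Q\subset\mathcal X. \tag{14}
$$

For $b$ in the finite set $B$, define $\theta^b$ as follows.

- Under (L), $\theta^b(x)=m(x)+\Delta(b)/2-L_n|x-b|$.
- Under (M), $\theta^b(x)=\theta_u(b)$ for $x\ge b$, and $\theta^b(x)=-\infty$ for $x<b$.

Let $\theta=\max(\theta_l,\max_{b\in B}\theta^b)$. By Assumption 1(ii), $\theta^b\le\theta_u$ and $\theta\in\Theta_n(F)$. Clearly $\theta=\theta_u$ on $B$.

Let $b\in B\cap Q$. By Assumption 1(ii) again, $\theta^b-\theta_l$ is nonincreasing along every ray from $b$ under (L), and to the right of $b$ under (M). Evaluate it at distance $s_Q\varepsilon$ from $b$ under (L), and at $b+2s_Q\varepsilon$ under (M). These points lie in $Q$ when $\sqrt T>2(\ell_d^*+1)$, and the value there is
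$$
\lambda(b)\,\varepsilon\,\{\ell_Q-s_Q+o(1)\}<0 .
$$
By the separation of the chosen pairs, $\theta^b\le\theta_l$ on $A$. Hence $\theta=\theta_l$ on $A$.

Covering this $\theta$ requires $\sup_AZ_l\le c$ and $\sup_BZ_u\le c$. Cubes not contained in $\mathcal X$ form a vanishing fraction of all cubes. Let $\varpi$ be the modulus of continuity of $H_d$. Then Lemma 4, (13) and (14) give
$$
{\rm CP}_n(c;F)\le\exp\{-e^{-z}\mathcal H_n(F)\}+C\{\eta+\varpi(2\eta)+1/T\}+o(1).
$$
In both bounds, let $n\to\infty$, then $T\to\infty$, and finally $\eta\downarrow0$. ∎

### 3.3 Proofs for Section 2.3

**Proof of Theorem 4.** Under (M), $\sup|\hat\lambda-\lambda|=O(h)+o_P(\varepsilon_n/h)=o_P(1)$. Under either restriction, Assumptions 1(ii) and 2(i) then give $\hat\ell_n=\ell_n\{1+o_P(1)\}+o_P(1)$ uniformly on $\mathcal X$. Since $H_d$ is continuous and eventually constant,
$$
\int_{\mathcal X}H_d(\hat\ell_n(x))\,dx=\mathcal H_n(F)+o_P(1).
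$$
Thus, for any $\beta>0$, with probability $1-o(1)$ the value $\hat c_n$ lies between the two deterministic values
$$
q_n+\{z_\alpha+\log\mathcal H_n(F)\pm\beta\}/q_n .
$$
Coverage is monotone in the critical value. By Theorem 3, these two values have worst-case coverage $(1-\alpha)^{e^{\mp\beta}}+o(1)$. Letting $\beta\downarrow0$ proves the first claim. Replacing $z_\alpha$ by $z_\alpha-\eta$ proves the second.

Lemma 1(i) and $H_d(\ell_d^*)=1$ imply $H_d\le\bar H_d$. The function $\bar H_d$ is also continuous and eventually constant. The same argument therefore gives worst-case coverage $(1-\alpha)^{\mathcal H_n(F)/\int\bar H_d(\ell_n)}+o(1)$, which is at least $1-\alpha-o(1)$. ∎

## References

Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Annals of Statistics*, 1.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2019). Inference on causal and structural parameters using many moment inequalities. *Review of Economic Studies*, 86.

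Chernozhukov, V., Lee, S., and Rosen, A. M. (2013). Intersection bounds: Estimation and inference. *Econometrica*, 81.

Cohn, H. and Kumar, A. (2008). Counterintuitive ground states in soft-core models. arXiv:0811.1236.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli*, 9.

Federer, H. (1959). Curvature measures. *Transactions of the American Mathematical Society*, 93.

Firpo, S., Galvao, A. F., and Parker, T. (2023). Uniform inference for value functions. *Journal of Econometrics*, 235. arXiv:1911.10215.

Frandsen and Pond (2025). As cited in Imai and Okamoto (2026).

Giusti, E. (1984). *Minimal Surfaces and Functions of Bounded Variation*. Birkhäuser.

Gromov, M. (1980). Paul Lévy's isoperimetric inequality. IHÉS preprint.

Heintze, E. and Karcher, H. (1978). A general comparison theorem with applications to volume estimates for submanifolds. *Annales Scientifiques de l'École Normale Supérieure*, 11.

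Imai, S. and Okamoto, Y. (2026). Uniform confidence bands for infinite-dimensional partially identified parameters. arXiv:2606.21224.

Imbens, G. W. and Manski, C. F. (2004). Confidence intervals for partially identified parameters. *Econometrica*, 72.

Kneser, M. (1951). Über den Rand von Parallelkörpern. *Mathematische Nachrichten*, 5.

Maggi, F. (2012). *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge University Press.

Manski, C. F. and Tamer, E. (2002). Inference on regressions with interval data on a regressor or outcome. *Econometrica*, 70.

Masten, M. A. and Poirier, A. (2018). Identification of treatment effects under conditional partial independence. *Econometrica*, 86.

Piterbarg, V. I. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields*. American Mathematical Society.

Piterbarg, V. I. (2004). Discrete and continuous time extremes of Gaussian processes. *Extremes*, 7.

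Stoye, J. (2009). More on confidence intervals for partially identified parameters. *Econometrica*, 77.

Vitale, R. A. (1996). The Wills functional and Gaussian processes. *Annals of Probability*, 24.
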